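\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Ell}{\operatorname{Ell}}
\newcommand{\hdim}{\operatorname{hdim}}
\begin{document}

\title{Local Kolmogorov widths, elliptic equations and an intrinsic hierarchy of infinite-dimensional spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kounchev has proposed the solution spaces of elliptic equations of order $2N$ as the multidimensional counterpart of finite-dimensional spaces, and has called $N$ their Harmonic Dimension. We derive the equations and the dimension from Kolmogorov widths. Let $X$ be a linear space of real functions in a domain of $\R^n$, $n\ge2$, and fix $0<\theta<1$. Consider the widths in $L_2(B(x,\theta r))$ of the unit ball of $X$ in $L_2(B(x,r))$. Assume that for one $k\geq1$ the $k$-th width is at most $\gamma$ for all balls. We prove three results.

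1. If $\gamma<\theta^{(n-1)/2}$ and the functions are of class $C^{2M}$, where $M=A(n,\theta,\gamma)k$, then outside countably many hypersurfaces they satisfy a common linear equation of order $2M$ with principal symbol between $\frac12|\xi|^{2M}$ and $\frac32|\xi|^{2M}$. The coefficients are continuous on a dense open set. The threshold and the linear growth of the order are best possible.

2. If $\gamma<\theta^{n/2}$, then, with no smoothness assumption, the $j$-th width is $O(\exp(-cj^{1/(n-1)}))$. This threshold is also best possible.

3. For $C^\infty$ spaces as in item 1, the widths define at generic points an integer which extends the Harmonic Dimension and is subadditive. If such a space is real-analytic and infinite-dimensional, then near generic points the supremum of the $j$-th widths has logarithm of exact order $-j^{1/\kappa}$, with an integer $\kappa\le n-1$.

\textbf{MSC2020:} 41A46, 35J30, 46E10, 35N10.

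\textbf{Keywords:} Kolmogorov widths, Harmonic Dimension, polyharmonic functions, plane waves, Hilbert polynomial.
\end{abstract}

\section{Introduction}

In one variable, a finite-dimensional space of smooth functions satisfies a linear differential equation wherever the Wronskian of a basis does not vanish. Starting from this fact, Kounchev \cite{K} introduced a hierarchy of infinite-dimensional spaces in several variables. Its members consist, piecewise, of the solutions of an elliptic equation of order $2N$, and $N$ is called their \emph{Harmonic Dimension}. The model is the space of polyharmonic functions, $\Delta^Nu=0$. He used these spaces as approximants in a generalization of Kolmogorov's widths \cite{Kol}.

In that theory the equation is a part of the definition, and its choice rests on an analogy. Two questions remain. Is there an approximation property, stated without differential operators, which forces a space to satisfy an elliptic equation? And can the Harmonic Dimension be measured on the space itself? The second question lies behind the first open problem of \cite{K}, which asks for the Harmonic Dimension of sums, intersections and tensor products.

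The \emph{main objective} of this paper is to answer both questions for spaces of smooth functions, at generic points. Our model is the theorem of F.~Riesz, by which compactness of the unit ball forces finite dimension. We ask for much less than compactness, namely for one inequality on one width, but we ask for it on all small balls.

Throughout, $D\subset\R^n$ is a domain, $n\ge2$, and all functions and coefficients are real. We write $\|\cdot\|_G$ for the norm of $L_2(G)$, and $B_\rho=B(0,\rho)$. For a linear space $X\subset L_{2,\mathrm{loc}}(D)$, a ball $B(x,r)$ with closure in $D$, and $0<\theta<1$, the \emph{local widths} of $X$ are
\begin{equation}\label{width}
d_k(X;x,r,\theta)=\inf_{\dim F\le k}\ \sup_{u\in X,\ \|u\|_{B(x,r)}\le1}\ \inf_{f\in F}\|u-f\|_{B(x,\theta r)} .
\end{equation}
Here $F$ runs over the subspaces of $L_2(B(x,\theta r))$. For an open set $U\subset D$ we denote by $d_k(X;U,\theta)$ the supremum of (\ref{width}) over the balls with closure in $U$.

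The contributions of the paper are the following.
\begin{enumerate}
\item If a space of smooth functions has $d_k(X;D,\theta)\le\gamma<\theta^{(n-1)/2}$ for one $k\ge1$, then it satisfies an elliptic equation of order at most $C(n,\theta,\gamma)k$ outside countably many hypersurfaces (Theorem \ref{Tmain}). After the order is multiplied by about $\log_2(1/\varepsilon)$, the principal symbol is within $\varepsilon$ of the polyharmonic one on the unit sphere. We also prove converses to the Markov inequality, with the exact constant, and to the reverse H\"older inequality (Section \ref{Sconverse}).

\item For an arbitrary subspace of $L_{2,\mathrm{loc}}(D)$, the numbers $d_j(X;D,\theta)$ either stay at least $\theta^{n/2}$ or are $O(\exp(-cj^{1/(n-1)}))$ (Theorem \ref{Tgap}).

\item For the spaces of item 1, the widths define two integers at generic points, and one obtains from them the Harmonic Dimension (Theorem \ref{Thier}, Proposition \ref{Pconsistent}). For real-analytic spaces these integers govern the decay of the widths for every fixed $\theta$ (Theorem \ref{Tanalytic}). The resulting class is closed under sums, and we compute the dimension of sums and intersections when the symbols are coprime, and that of tensor products (Theorem \ref{Tsum}).
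\end{enumerate}

Earlier work on the widths (\ref{width}) starts from a given equation. K\=omura \cite{Kom} and Zielezny \cite{Z} studied the related functional dimension of the solution spaces of hypoelliptic equations with constant coefficients. For second order elliptic equations with measurable coefficients, local widths are the basis of the multiscale method of Babu\v{s}ka and Lipton \cite{BL}. The rate $\exp(-cj^{1/(n-1)})$ conjectured for them by Ma \cite{Ma} was recently proved by Hauck, Ma and Peterseim \cite{HMP}, who also report a proof by K.~Jin. Item 2 shows that this rate does not depend on the presence of an equation.

The closest predecessor of item 1 known to us is the theorem of Bony \cite{Bo}. It says that an axiomatic potential theory with differentiable harmonic functions comes, on a dense open set, from a second order, possibly degenerate, elliptic operator. There the Dirichlet problem is solvable, and the maximum principle supplies both the order and the sign of the symbol. We assume no boundary value problem and no positivity, so both must be extracted from the width.

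\section{Local widths and plane waves}\label{Sidea}

We first describe the idea. For a function $f$ of one variable and a vector $\omega$ on the unit sphere $\Sp\subset\R^n$, let $f_\omega(y)=f(\omega\cdot y)$ be the corresponding \emph{plane wave}. If $v_{n-1}$ is the volume of the unit ball in $\R^{n-1}$, then
\begin{equation}\label{ridge}
\|f_\omega\|_{B_\rho}^2=v_{n-1}\int_{-\rho}^{\rho}f(t)^2(\rho^2-t^2)^{(n-1)/2}\,dt .
\end{equation}
Since $\theta^2-t^2\le\theta^2(1-t^2)$, we have $\|f_\omega\|_{B_\theta}\le\theta^{(n-1)/2}\|f_\omega\|_{B_1}$. There is almost equality for all $f$ supported near $0$. Hence all local widths of the space of smooth plane waves with one direction are equal to $\theta^{(n-1)/2}$. This space satisfies no elliptic equation at any point $x$, because it contains all the functions $z\mapsto(\omega\cdot(z-x))^m$.

We shall see that this example is the only obstruction. If a space satisfies no uniformly elliptic equation of order $2M$ at a typical point, then under magnification at that point it nearly contains all polynomial plane waves with some fixed direction and with degree small compared with $M$. This leads to the \textbf{main result}.

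\begin{theorem}\label{Tmain}
Let $0<\theta<1$ and $0\le\gamma<\theta^{(n-1)/2}$. There is an integer $A=A(n,\theta,\gamma)$ with the following property. Let $k,l\ge1$ be integers, let $M=Akl$, and let $X\subset C^{2M}(D)$ be a linear space with
\begin{equation}\label{hyp}
\liminf_{r\to0}d_k(X;x,r,\theta)\le\gamma\qquad\text{for every }x\in D.
\end{equation}

1. There are a set $Z$, contained in countably many $C^1$ hypersurfaces, and functions $a_\alpha$ on $D\setminus Z$ such that for every $x\in D\setminus Z$
\begin{align}
\sum_{|\alpha|\le2M}a_\alpha(x)\,\partial^\alpha u(x)&=0&&\text{for all }u\in X,\label{eq}\\
\Big|\sum_{|\alpha|=2M}a_\alpha(x)\,\xi^\alpha-1\Big|&<2^{-l}&&\text{for all }\xi\in\Sp.\label{symb}
\end{align}

2. On a dense open subset of $D$, disjoint from $Z$, the $a_\alpha$ can be chosen continuous, and of class $C^\infty$ if $X\subset C^\infty(D)$.
\end{theorem}

The plane waves show that $\gamma=\theta^{(n-1)/2}$ cannot be allowed. The polynomials in $x_1$ of degree less than $k$ have $d_k=0$ and satisfy no elliptic equation of order less than $k$. Thus the order must grow linearly in $k$.

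\section{Plan of the paper}

Section \ref{Sreminder} collects the classical facts that we use. In Section \ref{Stangent} we attach to a function space and a point a space of polynomials and, at most points, an ideal. Theorem \ref{Tmain} is proved in Section \ref{Smain}, and the two converse inequalities in Section \ref{Sconverse}. Section \ref{Sgap} treats spaces without smoothness. The hierarchy is constructed in Section \ref{Shier}. Three auxiliary proofs are given in the Appendix.

\section{A reminder on widths, polynomials and elliptic equations}\label{Sreminder}

The numbers (\ref{width}) are the $s$-numbers of the restriction operator, defined on the closure of $X$ in $L_2(B(x,r))$. The minimax principle gives two further descriptions of them (cf.\ \cite{Pi}).

\begin{enumerate}
\item[(W1)] $d_k$ is the infimum of the numbers $\sigma\geq0$ such that $\|u\|_{B(x,\theta r)}\le\sigma\|u\|_{B(x,r)}$ on some subspace of $X$ of codimension at most $k$.
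\item[(W2)] $d_k$ is the supremum of the numbers $\sigma$ such that $\|u\|_{B(x,\theta r)}\ge\sigma\|u\|_{B(x,r)}$ on some $(k+1)$-dimensional subspace of $X|_{B(x,r)}$. It is $0$ if $\dim X|_{B(x,r)}\le k$.
\end{enumerate}

Let $\Pi_m$ be the space of polynomials of degree at most $m$, and $H_m$ the space of forms of degree $m$. The homogeneous components of $v\in\Pi_m$ have norm in $L_2(B_\rho)$ at most $C^m\|v\|_{B_\rho}$. This gives the familiar inequality, valid also for $n=1$,
\begin{equation}\label{growth}
\|v\|_{B_\rho}\ge\rho^{n/2}(c\rho)^m\|v\|_{B_1},\qquad v\in\Pi_m,\quad0<\rho\le1,
\end{equation}
with $c=c(n)>0$.

An operator is \emph{elliptic} if its principal symbol has no real zero $\xi\ne0$. Let $P$ be elliptic with $C^\infty$ coefficients in a domain $W$.

\begin{enumerate}
\item[(E1)] For all balls $B(z,\rho)$ in a fixed compact subset of $W$ and all solutions of $Pu=0$,
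\[
|\partial^\alpha u(z)|\le C_\alpha\,\rho^{-|\alpha|-n/2}\|u\|_{B(z,\rho)} .
\]
If the coefficients are analytic, one may take $C_\alpha=C^{|\alpha|+1}\alpha!$ (cf.\ \cite{MN}).
\item[(E2)] Suppose that the adjoint $P^*$ has the \emph{unique continuation property}: a solution of $P^*u=0$ in a subdomain which vanishes on a non-empty open set vanishes identically. Then every solution of $Pu=0$ in a ball with closure in $W$ is a limit of solutions in $W$, locally uniformly with all derivatives. This is the Lax--Malgrange theorem \cite{Mal}.
\end{enumerate}

\section{The tangent space of a function space}\label{Stangent}

Let $X\subset C^s(D)$, $x\in D$ and $0\le m\le s$. Denote by $j^m_xu(y)=\sum_{|\alpha|\le m}\partial^\alpha u(x)y^\alpha/\alpha!$ the $m$-jet of $u$, and put
\[
J_x^m=\{j^m_xu:u\in X\},\qquad h_x(m)=\dim J_x^m,\qquad T_x^m=J_x^m\cap H_m .
\]
Thus $T_x^m$ consists of the lowest terms of degree $m$ of the elements of $X$, together with $0$. We call $T_x=\bigoplus_mT_x^m$ the \emph{tangent space} of $X$ at $x$. It is the ``least space'' of de Boor and Ron \cite{BR}. Since $T_x^m$ is the kernel of the projection of $J_x^m$ onto $J_x^{m-1}$, we have $h_x(m)=\sum_{i\le m}\dim T_x^i$.

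The pairing $\langle p,q\rangle=p(\partial)q$ on $H_m$ is non-degenerate, and
\begin{equation}\label{apolar}
\langle p,(\xi\cdot y)^m\rangle=m!\,p(\xi).
\end{equation}
Let $I_x^m\subset H_m$ be the annihilator of $T_x^m$. A \emph{relation at} $x$ is a polynomial $R$ with $R(\partial)u(x)=0$ for all $u\in X$.

\begin{lemma}\label{Ltangent}
1. A form $p\in H_m$ belongs to $I_x^m$ if and only if it is the component of degree $m$ of a relation $R\in\Pi_m$ at $x$.

2. There are linear maps $v\mapsto u_{v,r}$ from $\bigoplus_{i\le m}T_x^i$ to $X$ such that $u_{v,r}(x+ry)\to v(y)$ in $C^s(\overline{B_1})$ as $r\to0$.

3. If $V\subset T_x$ has dimension $k+1$ and $\|v\|_{B_\theta}\ge\sigma\|v\|_{B_1}$ on $V$, then $\liminf_{r\to0}d_k(X;x,r,\theta)\ge\sigma$.
\end{lemma}

\begin{proof}
A linear functional on $H_m$ vanishes on $J_x^m\cap H_m$ if and only if it extends to a functional on $\Pi_m$ which vanishes on $J_x^m$. Every functional on $\Pi_m$ has the form $q\mapsto R(\partial)q(0)$ with $R\in\Pi_m$. This proves item 1.

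For $v=\sum v_i$ with $v_i\in T_x^i$ choose $u_i\in X$, depending linearly on $v_i$, with $j_x^iu_i=v_i$. Put
\begin{equation}\label{lift}
u_{v,r}=\sum_{i\le m}r^{-i}u_i .
\end{equation}
Taylor's formula gives item 2. The convergence is uniform on the unit sphere of $V$, so item 3 follows from (W2).
\end{proof}

The next lemma says that at most points a relation may be differentiated. For finite-dimensional spaces of analytic functions this is the classical prolongation property of higher fundamental forms; see \cite{GH} and, in the language of least spaces, \cite{Iz}.

\begin{lemma}\label{Lordinary}
1. Let $m\le s$, and let $h_z(m)$ be constant for $z$ near $x$. Then every relation $R\in\Pi_m$ at $x$ extends to a family of relations $R_z\in\Pi_m$ at the points $z$ near $x$. The family is continuous. It is $C^\infty$, or analytic, if the elements of $X$ are.

2. There is a set $Z_s$, contained in countably many $C^1$ hypersurfaces, such that for $x\notin Z_s$
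\begin{equation}\label{ideal}
\xi_iI_x^m\subset I_x^{m+1}\qquad\text{for }1\le i\le n,\quad0\le m<s.
\end{equation}

3. The set $D_s$ of points near which $h_z(0),\dots,h_z(s)$ are constant is open, dense in $D$, and disjoint from $Z_s$.
\end{lemma}

\begin{proof}
\textbf{(1)} Fix $m$ and an integer $h$, and let $\Sigma=\{z:h_z(m)=h\}$. Let $x\in\Sigma$ and let $R\in\Pi_m$ be a relation at $x$. Choose $u_1,\dots,u_h\in X$ and $S_1,\dots,S_h\in\Pi_m$ with $S_a(\partial)u_b(x)=\delta_{ab}$. For $z$ near $x$ the matrix $(S_a(\partial)u_b(z))$ is invertible. Hence there are unique numbers $c_a(z)$ such that
\[
R_z=R-\sum_ac_a(z)S_a\qquad\text{satisfies}\qquad R_z(\partial)u_b(z)=0\quad\text{for all }b.
\]
By Cramer's rule the $c_a$ are as regular as the $m$-jets of the $u_b$, and $c_a(x)=0$. The jets $j_z^mu_b$ are independent near $x$. If moreover $z\in\Sigma$, they span $J_z^m$, so $R_z$ is a relation at $z$. This proves item 1.

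\textbf{(2)} Let $m<s$. Denote by $Z(\Sigma)$ the set of $x\in\Sigma$ having a neighbourhood in which $\Sigma$ is contained in a $C^1$ hypersurface. Countably many such neighbourhoods cover $Z(\Sigma)$. Let $Z_s$ be the union of the sets $Z(\Sigma)$ over all $m<s$ and all $h$.

Suppose $x\in\Sigma\setminus Z(\Sigma)$. For $u\in X$ the $C^1$ function $z\mapsto R_z(\partial)u(z)$ vanishes on $\Sigma$ near $x$. Its gradient at $x$ is zero, for otherwise the implicit function theorem would put $x$ in $Z(\Sigma)$. Therefore $\xi_iR-\sum_a\partial_ic_a(x)S_a$ is a relation at $x$. Now (\ref{ideal}) follows from Lemma \ref{Ltangent}.

\textbf{(3)} The function $z\mapsto h_z(m)$ is lower semicontinuous, bounded and integer-valued. In every open set it is constant near a point where it attains its maximum. So $D_s$ is open and dense. A point of $D_s$ is interior to its sets $\Sigma$, and hence is not in $Z_s$.
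\end{proof}

\section{From widths to elliptic equations}\label{Smain}

The key step is the following quantitative statement about ideals. It involves no bound on the number, the degrees or the coefficients of their generators. Smoothing by a polynomial kernel on the sphere is also used in the theory of sums of squares \cite{Re}, \cite{FF}; here it serves to localize a dual measure.

\begin{lemma}\label{Lwave}
There is a constant $C_n$ with the following property. Let $M\ge1$, and let $I^m\subset H_m$, $0\le m\le2M$, be subspaces with $\xi_iI^m\subset I^{m+1}$ for all $i$ and $m<2M$. Let $T$ be the direct sum of their annihilators $T^m$. Suppose that no $p\in I^{2M}$ satisfies $\max_\Sp|p-1|<1/2$.

Then there are $\omega\in\Sp$ and a linear map $\Lambda$, from the polynomials in one variable of degree at most $M$ into $T$, such that
\begin{equation}\label{wave}
\|\Lambda f-f_\omega\|\le C_n\frac{\deg f}{M}\,\|f_\omega\|
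\end{equation}
for every rotation-invariant seminorm on $\Pi_M$.
\end{lemma}

\begin{proof}
\textbf{(1)} The distance in $C(\Sp)$ from $1$ to $I^{2M}$ is at least $1/2$. By the Hahn--Banach theorem there is a signed measure $\mu$ on $\Sp$ with
\[
|\mu|(\Sp)\le1,\qquad\mu(\Sp)\ge1/2,\qquad\int p\,d\mu=0\quad\text{for }p\in I^{2M}.
\]
These properties survive when $\mu$ is replaced by its even part, so we assume that $\mu$ is even. We claim that
\begin{equation}\label{orth}
\int gp\,d\mu=0\qquad\text{for }g\in\Pi_M,\quad p\in I^m,\quad m\le M.
\end{equation}
We may take $g\in H_i$. If $i+m$ is odd, the integrand is odd. If $i+m$ is even, the integrand agrees on $\Sp$ with $|\xi|^{2M-i-m}gp\in I^{2M}$. This proves the claim.

\textbf{(2)} Let $d\omega$ be the normalized measure on $\Sp$, and let $\angle(\xi,\omega)$ denote the angle. There is a polynomial $K$ of degree at most $M$, non-negative on $[-1,1]$, with
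\[
\int K(\xi\cdot\omega)\,d\omega=1,\qquad\int\angle(\xi,\omega)K(\xi\cdot\omega)\,d\omega\le\frac{c_n}{M}\qquad\text{for }\xi\in\Sp .
\]
Indeed, let $L=\lfloor M/n\rfloor+1$ and normalize the Jackson kernel $\big(\sin\frac{L\varphi}2/\sin\frac\varphi2\big)^{2n}$, which has degree $n(L-1)$ in $\cos\varphi$. Its integral over $(0,\pi)$ against $\sin^{n-2}\varphi$ is at least $cL^{n+1}$, and its integral against $\varphi\sin^{n-2}\varphi$ is at most $CL^n$.

Put
\[
F(\omega)=\int K(\xi\cdot\omega)\,d\mu(\xi),\qquad G(\omega)=\int\angle(\xi,\omega)K(\xi\cdot\omega)\,d|\mu|(\xi).
\]
Then $\int F\,d\omega\ge1/2$ and $\int G\,d\omega\le c_n/M$. Hence there is an $\omega$ with $F(\omega)>MG(\omega)/(4c_n)\ge0$. Fix it, and put $d\nu(\xi)=K(\xi\cdot\omega)\,d\mu(\xi)/F(\omega)$. We obtain
\begin{equation}\label{nu}
\nu(\Sp)=1,\qquad\int\angle(\xi,\omega)\,d|\nu|(\xi)\le\frac{4c_n}{M}.
\end{equation}

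\textbf{(3)} Define $\Lambda f=\int f_\xi\,d\nu(\xi)$. By (\ref{orth}) the measure $\nu$ annihilates $I^m$ for $m\le M$. By (\ref{apolar}) this means that $\int(\xi\cdot y)^m\,d\nu(\xi)\in T^m$. Thus $\Lambda f\in T$.

Let $O_\varphi$ be the rotation through the angle $\varphi$ in a plane containing $\xi$ and $\omega$. Let $\lambda$ be a linear functional bounded by the seminorm. Then $\lambda(f_\omega\circ O_\varphi)$ is a trigonometric polynomial in $\varphi$ of degree at most $\deg f$, bounded by $\|f_\omega\|$. We apply Bernstein's inequality and take the supremum over $\lambda$. This gives
\[
\|f_\xi-f_\omega\|\le\deg f\cdot\angle(\xi,\omega)\,\|f_\omega\| .
\]
Together with (\ref{nu}) it proves (\ref{wave}) with $C_n=4c_n$.
\end{proof}

We also need many polynomial plane waves which are almost extremal in (\ref{ridge}). The proof of the next lemma is in the Appendix.

\begin{lemma}\label{Lconc}
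Let $0<\gamma_1<\theta^{(n-1)/2}$. There is an integer $L=L(n,\theta,\gamma_1)$ such that for every $k\ge1$ all elements of the $(k+1)$-dimensional space
\[
\mathcal F_k=\{(1-t^2)^{Lk}q(t):\deg q\le k\}
\]
satisfy $\|f_\omega\|_{B_\theta}\ge\gamma_1\|f_\omega\|_{B_1}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Tmain}]
\textbf{(1)} Choose $\gamma_1$ with $\gamma<\gamma_1<\theta^{(n-1)/2}$, and $\eta\in(0,1)$ with $\gamma_1(1-\eta)/(1+\eta)>\gamma$. Take $L$ from Lemma \ref{Lconc} and an integer
\[
A\ge(2L+1)\max(1,C_n/\eta).
\]
Put $M_0=Ak$ and $Z=Z_{2M}$. Fix $x\in D\setminus Z$, so that (\ref{ideal}) holds with $s=2M$.

We claim that some $p\in I_x^{2M_0}$ satisfies $\max_\Sp|p-1|<1/2$. Otherwise Lemma \ref{Lwave} applies with $M_0$ in place of $M$. The elements of $\mathcal F_k$ have degree at most $(2L+1)k\le M_0$, and so
\[
\|\Lambda f-f_\omega\|_{B_\rho}\le\eta\|f_\omega\|_{B_\rho}\qquad\text{for }f\in\mathcal F_k,\quad\rho\in\{\theta,1\}.
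\]
Hence $V=\Lambda\mathcal F_k\subset T_x$ has dimension $k+1$, and on it
\[
\|v\|_{B_\theta}\ge\gamma_1\frac{1-\eta}{1+\eta}\|v\|_{B_1}.
\]
By item 3 of Lemma \ref{Ltangent} this contradicts (\ref{hyp}).

\textbf{(2)} The form $|\xi|^{2M_0l}-\big(|\xi|^{2M_0}-p(\xi)\big)^l$ is a multiple of $p$. By (\ref{ideal}) it belongs to $I_x^{2M}$. On $\Sp$ it differs from $1$ by less than $2^{-l}$. By item 1 of Lemma \ref{Ltangent} it is the principal part of a relation at $x$. This proves (\ref{eq}) and (\ref{symb}).

\textbf{(3)} Let $x\in D_{2M}$. By Lemma \ref{Lordinary} the relation just found extends continuously to a neighbourhood of $x$, and smoothly if $X\subset C^\infty(D)$. The strict inequality (\ref{symb}) persists near $x$. Both (\ref{eq}) and (\ref{symb}) are preserved by convex combinations. A smooth partition of unity on $D_{2M}$ completes the proof.
\end{proof}

\begin{remark}
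1. It is essential that $k$ does not depend on $r$. For the solutions of the heat equation, with time variable $y_n$, the local widths tend to $0$ on each fixed ball, by hypoellipticity. But the solution $\sum_jy_1^{2j}\partial_n^j(y_n^m)/(2j)!$ has lowest term $y_n^m$. Its translates show that no elliptic equation holds at any point.

2. The coefficients cannot always be made continuous in all of $D$. In the plane, with $z=x_1+ix_2$, let $X$ be spanned by the real and imaginary parts of $z^{2j}\bar z^j$, $j\ge0$. These are harmonic functions composed with the quasiconformal map $z|z|^2$. They solve a uniformly elliptic equation in divergence form with bounded measurable coefficients. Caccioppoli's inequality gives $d_k(X;\R^2,\theta)\to0$. Suppose that an operator of order $m$ with continuous coefficients annihilates $X$ near $0$. By scaling, its principal part $\sum_{a+b=m}c_{ab}\partial_z^a\partial_{\bar z}^b$ at $0$ annihilates $z^{2m}\bar z^m$. This forces all $c_{ab}$ to vanish.
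\end{remark}

\section{Converses to the Markov and reverse H\"older inequalities}\label{Sconverse}

Kounchev \cite{K92} proved a sharp Markov type estimate for the Laplacian of a polyharmonic function. We show that an estimate of this kind implies an elliptic equation, and we find the exact constant for each order.

\begin{theorem}\label{Tmarkov}
Let $N\ge1$ and $b<4N^2$. Let $X\subset C^{2N}(D)$ be a linear space such that
\begin{equation}\label{markov}
|\Delta u(x)|\le b\,r^{-2}\sup_{B(x,r)}|u|
\end{equation}
for all $u\in X$ and all balls with closure in $D$. Then, outside countably many $C^1$ hypersurfaces, $X$ satisfies an equation of order $2N$ with positive definite principal symbol. The coefficients can be chosen continuous on a dense open set. For $b=4N^2$ the statement is false.
\end{theorem}

\begin{proof}
Let $x\notin Z_{2N}$, and suppose that $I_x^{2N}$ contains no form which is positive on $\Sp$. We separate this subspace from the open cone of positive functions in $C(\Sp)$. This gives a probability measure $\mu$ which annihilates $I_x^{2N}$. By (\ref{ideal}) it annihilates $I_x^{2j}$ for all $j\le N$.

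Let $f(t)=\cos(2N\arccos t)$ be the Chebyshev polynomial. It is even, so $v=\int f_\xi\,d\mu(\xi)$ belongs to $T_x$ by (\ref{apolar}). We have $|v|\le1$ in $B_1$ and $|\Delta v(0)|=|f''(0)|=4N^2$. By Lemma \ref{Ltangent} the functions $u_{v,r}$ violate (\ref{markov}) for small $r$. So a positive form exists. Continuity is obtained as in step (3) of the proof of Theorem \ref{Tmain}.

The polynomials in $x_1$ of degree at most $2N$ satisfy (\ref{markov}) with $b=4N^2$, by V.~Markov's inequality for coefficients (cf.\ \cite{Ri}). They satisfy no elliptic equation of order $2N$ at any point.
\end{proof}

Lemma \ref{Lwave} is not tied to $L_2$. The next corollary covers the mean value inequality, which is the case $q=\infty$. Through the Sobolev embedding it also covers Caccioppoli's inequality.

\begin{corollary}
Let $2<q\le\infty$, and let $X\subset C^\infty(D)$ be a linear space such that
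\[
r^{-n/q}\|u\|_{L_q(B(x,\theta r))}\le b\,r^{-n/2}\|u\|_{B(x,r)}
\]
for all $u\in X$ and all balls with closure in $D$. Then the conclusions of Theorem \ref{Tmain} hold with $l=1$ and with $M$ depending only on $n,\theta,q,b$.
\end{corollary}

\begin{proof}
By Lemma \ref{Ltangent}, $\|v\|_{L_q(B_\theta)}\le b\|v\|_{B_1}$ for $v\in T_x$. Approximating a narrow bump, we find a polynomial $f$ with $\|f_\omega\|_{L_q(B_\theta)}>3b\|f_\omega\|_{B_1}$. Take $M\ge\max(1,2C_n)\deg f$ and $x\notin Z_{2M}$. If the hypothesis of Lemma \ref{Lwave} held at $x$, then $v=\Lambda f$ would violate the first inequality. We conclude as in Theorem \ref{Tmain}.
\end{proof}

\section{A gap theorem for spaces without smoothness}\label{Sgap}

\begin{theorem}\label{Tgap}
Let $X\subset L_{2,\mathrm{loc}}(D)$ be a linear space and let $U\subset D$ be open. Suppose that $d_k(X;U,\theta)\le\gamma<\theta^{n/2}$ for some $k\ge1$. Then
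\[
d_j(X;U,\theta)\le2\exp\big(-c\,(j/k)^{1/(n-1)}\big)\qquad\text{for all }j\ge0,
\]
with $c=c(n,\theta,\gamma)>0$. The number $\theta^{n/2}$ cannot be replaced by a larger one.
\end{theorem}

The third step of the proof is the determinant argument of Li and Wang \cite{LW}, in the form used in \cite{HMP}. The first two steps replace the use of the equation in those papers.

\begin{proof}
\textbf{(1)} We show that for each $\varepsilon>0$ there is $C_\varepsilon=C(n,\theta,\gamma,\varepsilon)$ with the following property. For each closed cube $Q$ whose concentric double $2Q$ lies in $U$,
\begin{equation}\label{cube}
\|u\|_Q^2\le\varepsilon\|u\|_{2Q}^2\quad\text{on a subspace of codimension at most }C_\varepsilon k.
\end{equation}
Fix $\gamma<\gamma'<\theta^{n/2}$, and take $L>\sqrt n/\theta$ so large that
\[
q:=\gamma'^2\Big(\frac{L+\sqrt n}{\theta L-\sqrt n}\Big)^n<1 .
\]
Let $Q'$ be a cube, let $\rho>0$, and let $Q''\subset U$ be the concentric cube whose side is longer by $4\rho$. Consider the points $z$ of the lattice $(\rho/L)\mathbb Z^n$ at distance less than $\theta\rho$ from $Q'$. Each point of $Q'$ lies in at least $v_n(\theta L-\sqrt n)^n$ of the balls $B(z,\theta\rho)$. The balls $B(z,\rho)$ lie in $Q''$ and cover no point more than $v_n(L+\sqrt n)^n$ times.

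By (W1), $k$ linear conditions for each $z$ ensure $\|u\|_{B(z,\theta\rho)}\le\gamma'\|u\|_{B(z,\rho)}$. Summing the squares we get $\|u\|_{Q'}^2\le q\|u\|_{Q''}^2$. Choose $s$ with $q^s\le\varepsilon$, and apply this $s$ times with $\rho$ equal to the side of $Q$ divided by $4s$. The number of lattice points used is bounded in terms of $n,L,s$. This proves (\ref{cube}).

\textbf{(2)} After translation and scaling, the ball under consideration is $B_1$. Let $\theta\le t-\delta<t\le1$. Decompose $B_t$ into dyadic Whitney cubes, with $\operatorname{diam}Q\le\operatorname{dist}(Q,\partial B_t)\le4\operatorname{diam}Q$. Their doubles lie in $B_t$ and have overlap at most $b=b(n)$. There are $O(\ell^{1-n})$ cubes of side $\ell$, and those meeting $B_{t-\delta}$ have diameter at least $\delta/5$. Since $n\ge2$, only $O(\delta^{1-n})$ cubes meet $B_{t-\delta}$. We apply (\ref{cube}) to them with $\varepsilon=1/(4b)$ and obtain
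\begin{equation}\label{layer}
\|u\|_{B_{t-\delta}}^2\le\tfrac14\|u\|_{B_t}^2\quad\text{on a subspace of codimension at most }Ck\delta^{1-n}.
\end{equation}

\textbf{(3)} Let $0<\sigma<d_j(X;0,1,\theta)$, and take a $(j+1)$-dimensional space $V$ as in (W2). Let $\Gamma(t)$ be the Gram determinant in $L_2(B_t)$ of a fixed basis of $V$. Let $m\ge0$ be the largest integer with $Ck\,(m/(1-\theta))^{n-1}\le j/2$.

Suppose $m\ge1$, and put $\delta=(1-\theta)/m$. The eigenvalues of the form $\|\cdot\|^2_{B_{t-\delta}}$ relative to $\|\cdot\|^2_{B_t}$ on $V$ are at most $1$. By (\ref{layer}) at least half of them are at most $1/4$. Hence $\Gamma(t-\delta)\le2^{-(j+1)}\Gamma(t)$, and
\[
\sigma^{2(j+1)}\le\Gamma(\theta)/\Gamma(1)\le2^{-m(j+1)} .
\]
So $\sigma\le2^{-m/2}$, which is also true for $m=0$. Since $m\ge c'(j/k)^{1/(n-1)}-1$, the estimate follows.

\textbf{(4)} For sharpness let $U=B_1$, and let $X$ be spanned by the Rademacher functions $\operatorname{sign}\sin(2^i\pi x_1)$, $i\ge1$. Given a ball of radius $r$ and $L\ge1$, choose $J$ with $2^{-J}\le r/L<2^{1-J}$. On this ball the functions with $i\le J$ are constant on each of at most $4L+2$ slabs, so they span a space of dimension at most $4L+2$. A combination $u$ of the others has period $2^{-J}$ in $x_1$. By (\ref{ridge}),
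\[
\|u\|^2_{B(x,\theta r)}=\big(\theta^n+O(1/L)\big)\|u\|^2_{B(x,r)}\qquad\text{as }L\to\infty,
\]
uniformly in $u$ and in the ball. By (W1) and (W2), $d_j(X;U,\theta)\to\theta^{n/2}$.
\end{proof}

For $X\subset C^\infty(D)$ let $\Ell(X)$ be the open set of points near which $X$ is annihilated by an elliptic operator with $C^\infty$ coefficients. Theorems \ref{Tmain} and \ref{Tgap} describe this set by widths, up to its boundary.

\begin{corollary}\label{Cdich}
Let $X\subset C^\infty(D)$ and $0<\theta<1$.

1. Each point of $\Ell(X)$ has a neighbourhood $U$ such that, for some $c>0$ and all $j$, $d_j(X;U,\theta)\le2\exp(-cj^{1/(n-1)})$.

2. If an open set $U\subset D$ is not contained in the closure of $\Ell(X)$, then $d_j(X;U,\theta)\ge\theta^{(n-1)/2}$ for all $j$.
\end{corollary}

\begin{proof}
For item 1 take $U$ so small that (E1) applies in it. After rescaling, the sets whose widths are taken in (\ref{width}) lie in one bounded subset of $C^1(\overline{B_\theta})$, which is precompact in $L_2(B_\theta)$. So $d_k(X;U,\theta)\to0$, and Theorem \ref{Tgap} applies. For item 2 apply Theorem \ref{Tmain} to a ball in $U$ disjoint from $\Ell(X)$.
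\end{proof}

\section{The hierarchy and the Harmonic Dimension}\label{Shier}

In this section $X\subset C^\infty(D)$. We call $x$ an \emph{ordinary point} of $X$ if $I_x=\bigoplus_mI_x^m$ is an ideal of $\R[\xi]$. By Lemma \ref{Lordinary} all points outside countably many $C^1$ hypersurfaces are ordinary. So are all points of the residual set $\bigcap_sD_s$.

The polynomial in the next theorem is the counterpart of Kolchin's dimension polynomial \cite{Kc} of a system of differential equations. Here it is read from the widths.

\begin{theorem}\label{Thier}
Let $x\in\Ell(X)$ be an ordinary point.

1. For every $k\ge0$ the limit
\[
m_k=\lim_{\theta\to0}\frac{\log d_k(X;x,r,\theta)}{\log\theta}-\frac n2
\]
exists, does not depend on $r$, and is a non-negative integer or $+\infty$.

2. For large integers $m$ the number $\#\{k:m_k\le m\}$ is a polynomial in $m$. Its leading term is $e\,m^\kappa/\kappa!$, with integers $0\le\kappa\le n-1$ and $e\ge0$. (For the zero polynomial we put $\kappa=e=0$.)

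3. If $\kappa=n-1$, then $e$ is even.
\end{theorem}

\begin{proof}
\textbf{(1)} We prove that
\begin{equation}\label{mk}
m_k=\inf\{m:h_x(m)>k\}.
\end{equation}
Put $h_x(-1)=0$, and suppose $h_x(m-1)\le k$. The functions $u\in X$ whose derivatives of order less than $m$ vanish at $x$ form a subspace of codimension at most $k$. By (E1) and Taylor's formula they satisfy $|u(z)|\le C|z-x|^m\|u\|_{B(x,r)}$ near $x$. By (W1), $d_k\le C\theta^{m+n/2}$ for small $\theta$.

Suppose instead $h_x(m)>k$. Take a $(k+1)$-dimensional space $V\subset\bigoplus_{i\le m}T_x^i$ with any norm $|\cdot|$. By Lemma \ref{Ltangent} and (\ref{lift}), for small $\theta$,
\[
\|u_{v,\theta r}\|_{B(x,\theta r)}\ge c\,\theta^{n/2}|v|,\qquad\|u_{v,\theta r}\|_{B(x,r)}\le C\theta^{-m}|v| .
\]
By (W2), $d_k\ge c\,\theta^{m+n/2}$. The two bounds prove item 1 and (\ref{mk}).

\textbf{(2)} By (\ref{mk}), $\#\{k:m_k\le m\}=h_x(m)=\sum_{i\le m}\dim(H_i/I_x^i)$. By Hilbert's theorem (cf.\ \cite{Ei}) this is eventually a polynomial. Unless $I_x=\R[\xi]$, its degree $\kappa$ is the dimension of the ring $\R[\xi]/I_x$, and $e$ is a positive integer. The ideal $I_x$ contains the principal symbol $p$ at $x$ of an elliptic operator. In particular it is non-zero, and $\kappa\le n-1$.

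\textbf{(3)} Let $g_x$ be the greatest common divisor of the elements of $I_x$. It is a form, and $I_x=g_xI'$, where $I'$ is the whole ring or has height at least two. The counting function of $I_x$ is the sum of that of $(g_x)$ and a shift of that of $I'$. The latter is $O(m^{n-2})$, so
\begin{equation}\label{gcd}
h_x(m)=\frac{\deg g_x}{(n-1)!}\,m^{n-1}+O(m^{n-2}).
\end{equation}
Since $g_x$ divides $p$, it has no zero on the connected sphere $\Sp$. Hence its degree is even.
\end{proof}

\begin{definition}
At an ordinary point $x\in\Ell(X)$, the pair $(\kappa,e)$ is the \textbf{type} of $X$. The \textbf{Harmonic Dimension} of $X$ at $x$ is the integer
\[
\hdim_xX=\frac{(n-1)!}{2}\,\lim_{m\to\infty}\frac{\#\{k:m_k\le m\}}{m^{n-1}}=\frac12\deg g_x .
\]
\end{definition}

The next statement, proved in the Appendix, justifies the name.

\begin{proposition}\label{Pconsistent}
Let $P$ be an elliptic operator of order $2N\ge2$ with $C^\infty$ coefficients in $D$, whose adjoint has the unique continuation property. Let $X=\{u\in C^\infty(D):Pu=0\}$. Then at every $x\in D$ the set $I_x$ is the ideal generated by the principal symbol of $P$ at $x$. In particular $\hdim_xX=N$.
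\end{proposition}

The hypothesis holds for analytic coefficients. By Aronszajn's theorem \cite{Ar} it also holds for products of smooth elliptic operators of second order, and thus for the Multidimensional Chebyshev spaces of \cite{K}.

For analytic spaces the type determines the order of decay of the widths for every fixed $\theta$. No fractional $\kappa$ occurs.

\begin{theorem}\label{Tanalytic}
Let $X\ne0$ be a linear space of real-analytic functions in $D$ with $\Ell(X)\ne\varnothing$. Then $X$ has one and the same type $(\kappa,e)$ on a residual subset of $\Ell(X)$. If $\kappa=0$, then $\dim X=e$. If $\kappa\ge1$, then each point of a dense open subset of $\Ell(X)$ has a neighbourhood $U$ such that the lower and upper limits of
\[
j^{-1/\kappa}\log\frac1{d_j(X;U,\theta)}\qquad\text{as }j\to\infty
\]
are positive and finite for every $\theta\in(0,1)$. As $\theta\to0$, both are equal to $(\kappa!/e)^{1/\kappa}\log(1/\theta)+O(1)$.
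\end{theorem}

\begin{proof}
\textbf{(1)} Put $h(m)=\max_{z\in D}h_z(m)$. A minor formed from jets of analytic functions is analytic, so $h_z(m)=h(m)$ on a dense open set. The intersection $G$ of these sets over all $m$ is residual and consists of ordinary points. On $G\cap\Ell(X)$ the type is determined by $h$. If $\kappa=0$, then $\dim X=e$, because an analytic function is determined by its jets at one point.

Let $\kappa\ge1$ and $x\in G\cap\Ell(X)$. By (\ref{mk}), $m_j\sim(\kappa!\,j/e)^{1/\kappa}$. There is an elliptic relation at $x$, and Lemma \ref{Lordinary} extends it to an elliptic operator with analytic coefficients which annihilates $X$ near $x$. Let $U$ be a ball about $x$ whose closure lies in this neighbourhood. The union of these balls is open and dense in $\Ell(X)$.

\textbf{(2)} The space $\bigoplus_{i\le m_j}T_x^i$ has dimension greater than $j$. Lemma \ref{Ltangent} and (\ref{growth}) give
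\begin{equation}\label{lower}
d_j(X;U,\theta)\ge\theta^{n/2}(c\theta)^{m_j}.
\end{equation}

\textbf{(3)} Take any ball $B(z,r)\subset U$. The functions $u\in X$ whose derivatives of order less than $m_j$ vanish at $z$ form a subspace of codimension at most $h(m_j-1)\le j$. For such a $u$ put $v(y)=u(z+ry)$, and assume $\|v\|_{B_1}\le1$.

By the analytic case of (E1), for each $\omega\in\Sp$ the function $t\mapsto v(t\omega)$ extends holomorphically to a bounded convex neighbourhood $\Omega\subset\mathbb C$ of $[-\theta,\theta]$, and is bounded there by a constant $C(\theta)$. Neither $\Omega$ nor $C(\theta)$ depends on $u,z,r,\omega$. Let $\phi$ map $\Omega$ conformally onto the unit disc with $\phi(0)=0$. The Schwarz lemma gives $|v(t\omega)|\le C(\theta)|\phi(t)|^{m_j}$. By (W1),
\[
d_j(X;U,\theta)\le C'(\theta)\,q(\theta)^{m_j},\qquad q(\theta)=\max_{[-\theta,\theta]}|\phi|<1 .
\]
For all $\theta\le1/2$ we may use the same $\Omega$, and then $q(\theta)\le C\theta$. Together with (\ref{lower}) this proves the theorem.
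\end{proof}

Inequality (\ref{lower}) does not use analyticity. With Corollary \ref{Cdich} it shows that, for any smooth space and any small neighbourhood $U$ of a point where $\hdim_xX>0$, the quantity $\log(1/d_j(X;U,\theta))$ has exact order $j^{1/(n-1)}$.

We turn to the operations in the first open problem of \cite{K}.

\begin{theorem}\label{Tsum}
Let $X,Y\subset C^\infty(D)$ be linear spaces.

1. The set $\Ell(X+Y)$ is dense in $\Ell(X)\cap\Ell(Y)$.

2. Let $x\in\Ell(X+Y)$ be ordinary for $X$, $Y$, $X+Y$ and $X\cap Y$. Then
\begin{equation}\label{modular}
\hdim_x(X+Y)+\hdim_x(X\cap Y)\le\hdim_xX+\hdim_xY .
\end{equation}
If the forms $g_x$ of $X$ and of $Y$ are coprime, then
\[
\hdim_x(X+Y)=\hdim_xX+\hdim_xY,\qquad\hdim_x(X\cap Y)=0 .
\]

3. Let $X'\subset C^\infty(D')$, where $D'\subset\R^{n'}$, $n'\geq2$. Then $\Ell(X)\times\Ell(X')\subset\Ell(X\otimes X')$. At its ordinary points in this product, $X\otimes X'$ has Harmonic Dimension $0$.
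\end{theorem}

\begin{proof}
1. By Baire's theorem, every non-empty open subset of $\Ell(X)\cap\Ell(Y)$ contains a point $x$ which lies in all the sets $D_s$ of the space $X+Y$. By Lemma \ref{Lmultiple} in the Appendix, $X+Y$ has an elliptic relation at $x$. By Lemma \ref{Lordinary} it extends to a neighbourhood.

2. We have $J_x^m(X+Y)=J_x^m(X)+J_x^m(Y)$ and $J_x^m(X\cap Y)\subset J_x^m(X)\cap J_x^m(Y)$. Counting dimensions and using (\ref{gcd}) we obtain (\ref{modular}). Further, $I_x(X+Y)\subset I_x(X)\cap I_x(Y)$. In the coprime case every element of $I_x(X+Y)$ is therefore divisible by the product of the two forms. So $\hdim_x(X+Y)\ge\hdim_xX+\hdim_xY$, and (\ref{modular}) gives both equalities.

3. Let the elliptic operators $P$ and $P'$, of positive orders $a$ and $a'$, annihilate $X$ near $x$ and $X'$ near $x'$. Then $P^{2a'}+P'^{\,2a}$ is elliptic and annihilates $X\otimes X'$ near $(x,x')$. The $m$-jets of $X\otimes X'$ span a space of dimension at most $h_x(m)h_{x'}(m)$. Differentiating $Pu=0$ shows that $I_x$ contains all multiples of the symbol of $P$, so $h_x(m)=O(m^{n-1})$. Likewise $h_{x'}(m)=O(m^{n'-1})$. The product is $O(m^{n+n'-2})$, and (\ref{gcd}) applies in $\R^{n+n'}$.
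\end{proof}

\begin{remark}
A definition by the order of a single equation would not give item 2. Let $X$ and $Y$ be the solution spaces of $Q_1=\Delta$ and $Q_2=\Delta+\partial_1^2+x_1$. The symbols $q_1,q_2$ are coprime, so $X+Y$ has Harmonic Dimension $2$ at generic points. Yet no non-zero smooth operator $P$ of order at most $4$ annihilates $X+Y$ on an open set.

Indeed, Proposition \ref{Pconsistent} lets us divide principal symbols, and by induction on the order $P=R_1Q_1=R_2Q_2$. Comparing the terms of order four we get $R_1=cQ_2+L_1$ and $R_2=cQ_1+L_2$, with a function $c$ and operators $L_i$ of order at most one. Hence $L_1Q_1-L_2Q_2=c[Q_1,Q_2]=2c\,\partial_1$. The terms of order three and two give $L_1=L_2=0$. Then $c=0$ and $P=0$.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{Lconc}}

Choose $0<a<\theta$ and $0<\eta<1$ with $(\theta^2-a^2)^{(n-1)/2}\ge(1+\eta)\gamma_1^2$. By (\ref{ridge}) it is enough to prove that
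\[
\int_{a<|t|<1}f^2\le\eta\int_{-a}^af^2\qquad\text{for }f=(1-t^2)^{Lk}q,\quad\deg q\le k.
\]
By (\ref{growth}) in one variable, $\int_{-1}^1q^2\le C_a^k\int_{-a/2}^{a/2}q^2$ for $k\ge1$. Therefore
\[
\int_{a<|t|<1}f^2\le(1-a^2)^{2Lk}C_a^k\int_{-a/2}^{a/2}q^2\le\bigg[C_a\Big(\frac{1-a^2}{1-a^2/4}\Big)^{2L}\bigg]^k\int_{-a}^af^2 .
\]
We take $L$ so large that the expression in square brackets is at most $\eta$. \qed

\subsection{Proof of Proposition \ref{Pconsistent}}

Let $p$ be the principal symbol of $P$ at $x$, and let $W_m=\{v\in\Pi_m:p(\partial)v=0\}$. The annihilator in $H_i$ of the multiples of $p$ is the kernel of $p(\partial)$. Differentiating the equation we see that $I_x\supset(p)$. So $h_x(m)\le\dim W_m$, and it remains to prove the opposite inequality.

The operators $P_r=r^{2N}P(x+ry,r^{-1}\partial_y)$ converge to $p(\partial)$ as $r\to0$, with coefficients converging in $C^\infty(\overline{B_1})$. The form $p$ is definite. By the Lax--Milgram lemma $p(\partial)$ is an isomorphism from the Sobolev space $H_0^N(B_1)$ onto $H^{-N}(B_1)$. For small $r$ so is $P_r$, with a uniformly bounded inverse $G_r$.

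For $v\in W_m$ put $v_r=v-G_rP_rv$. Then $P_rv_r=0$, and $v_r\to v$ in $H^N(B_1)$. By the interior estimates the convergence holds with all derivatives near $0$. Hence, for small $r$, the $m$-jets at $x$ of the solutions of $Pu=0$ in $B(x,r)$ span a space of dimension at least $\dim W_m$. By (E2) these jets lie in the closure of $J_x^m$, which is $J_x^m$ itself. \qed

\subsection{A common relation for two elliptic equations}

The proof of the last lemma is a standard argument with good filtrations from the theory of $\mathcal D$-modules (cf.\ \cite{HTT}).

\begin{lemma}\label{Lmultiple}
If $x\in\Ell(X)\cap\Ell(Y)$, then $X+Y$ has a relation at $x$ whose principal part has no zero on $\Sp$.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the ring of differential operators whose coefficients are formal power series at $x$, and let $\mathcal D_j$ consist of those of order at most $j$. The associated graded ring $\R[[y]][\xi]$ is Noetherian. Let $P,Q\in\mathcal D$ be the expansions of elliptic operators of positive order which annihilate $X$ and $Y$ near $x$.

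Consider the left module $\mathcal M=\mathcal D/\mathcal DP\oplus\mathcal D/\mathcal DQ$ and its element $w=(1,1)$. Let $F_j$ be the image of $\mathcal D_j\oplus\mathcal D_j$ in $\mathcal M$. The graded module associated with the filtration $F_j\cap\mathcal Dw$ is a submodule of the one associated with $F_j$, so it is finitely generated. We lift its generators to $\mathcal Dw$ and use induction on $j$. This gives an integer $c\ge0$ with
\[
F_j\cap\mathcal Dw\subset\mathcal D_{j+c}\,w\qquad\text{for all }j.
\]

Let $R=PQ$ have order $s$. For $S\in\mathcal D_j$ the operator $RS$ differs from each of $SPQ$ and $SQP$ by an element of $\mathcal D_{j+s-1}$. So $RF_j\subset F_{j+s-1}$, and
\[
R^{c+1}w\in F_{(c+1)(s-1)}\cap\mathcal Dw\subset\mathcal D_{(c+1)s-1}\,w .
\]
Thus $R^{c+1}-R'\in\mathcal DP\cap\mathcal DQ$ for some $R'$ of order less than $(c+1)s$. This operator annihilates the Taylor series of all elements of $X+Y$. Its value at $x$ is a relation with the same principal part as $(PQ)^{c+1}$.
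\end{proof}

\section{Some open problems}

\begin{enumerate}
\item Theorem \ref{Tanalytic} is proved only for analytic spaces. Is the upper bound $\exp(-cj^{1/\kappa})$ true near generic points for smooth spaces with $1\le\kappa<n-1$?

\item In general we have proved only the inequality (\ref{modular}). Is it an equality at generic points for the spaces of all local solutions of two smooth elliptic equations whose symbols have a common factor?

\item For a $C^\infty$ space with $d_k(X;D,\theta)<\theta^{(n-1)/2}$, the set $D\setminus\Ell(X)$ is nowhere dense. Can it have positive measure?

\item For the non-smooth spaces of Theorem \ref{Tgap}, can the quantity $\log(1/d_j(X;U,\theta))$ have exact order $j^{1/\kappa}$ with a fractional $\kappa$?
\end{enumerate}

\end{document}
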